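# Learning to Crawl with Finitely Many Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A web crawler keeps a cache fresh by polling pages, and each poll reveals only whether the page has changed since the previous one. Upadhyay et al. (2020) showed that unknown Poisson change rates can be learned from these bits while crawling. We ask what can be learned when all that the crawler remembers about a page is which of $s$ tiers it is in. Restricting the refresh rates to $s$ values costs $\Theta(1/s^2)$ per unit time. We prove that, for pages with mean lifetime $T$ and all $2\le s\le T^{1/8}$, not knowing the change rates costs a further
$$\Theta\left(\frac{1}{(s+\log T)\log T}\right).$$
The tiers alone are therefore enough memory to learn the best assignment of pages to tiers, and the cost of learning is negligible exactly when $s=o(\log T)$. For $\log T\ll s\le T^{o(1)}$ we find the leading constant. Seeing the time of the latest change does not improve these bounds. Seeing the number of changes reduces the cost of learning to $O(T^{-1/3})$.

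## 1 Introduction

A search engine holds copies of a very large number of pages and can refresh only a few of them at a time. When pages change at known Poisson rates, the best use of this bandwidth is well understood (Cho and Garcia-Molina 2003; Azar et al. 2018). The optimal refresh rate is not monotone in the change rate. Slowly changing pages need few visits, and very rapidly changing pages are not worth visiting at all.

Upadhyay et al. (2020) studied unknown rates with one bit of feedback per refresh, and obtained $O(\sqrt T)$ regret against the best Poisson refresh policy. Kolobov, Bubeck, and Zimmert (2020) obtained $O(T^{2/3})$ regret against periodic policies for general staleness costs. Avrachenkov, Patil, and Thoppe (2020) gave recursive estimators of the rates. All of these learners keep counters or real numbers of growing precision for every page.

A simpler design groups pages into classes by change frequency, as in Edwards, McCurley, and Tomlin (2001). Suppose that the class, which we call the page's *tier*, is the only thing remembered. After each refresh, the crawler may move the page to another tier on the strength of the bit it has just seen. Can pages find their correct tiers in this way, and how much freshness is lost while they do?

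We answer both questions. The best assignment can be learned for every $s\ge2$, even though one tier may have to hold both the slowest and the fastest pages. The crawler must occasionally wait a very long time and act on the rare event that the page is still unchanged. With $s$ fixed, coming within $\epsilon$ of the best assignment takes a horizon of $\exp(\Theta(\epsilon^{-1/2}))$. If a refresh reveals the number of changes, a horizon of $O(\epsilon^{-3})$ suffices. Finite memory thus separates partial from full observability, for which Upadhyay et al. obtained the same regret rate.

The closest earlier work concerns finite-state inference from an i.i.d. stream in the limit of infinitely many samples. Hellman and Cover (1970) showed that bounded likelihood ratios force a permanent error. For the bias of a coin, $s$ states give squared error $\Theta(1/s)$ (Samaniego 1973; Leighton and Rivest 1986; Berg, Ordentlich, and Shayevitz 2021). For a Gaussian mean, Hellman (1974) showed that $s$ states match the best $s$-level quantizer in the limit. Much less is known at finite horizons (Berg, Ordentlich, and Shayevitz 2024).

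Our limit $T\to\infty$ is the analogue of Hellman's theorem. Our contribution is the trade-off between memory and time, for a learner that chooses its observations and pays for them in freshness. We borrow three ideas: rare transitions from Hellman and Cover, birth–death estimators from Samaniego, and tree expansions from Leighton and Rivest. The main new tool is a bound of about $s\log T$ on the integrated Fisher information of the tier.

Section 2 defines the problem. Section 3 reduces it to estimation and states the information bound, from which Section 4 derives lower bounds. Section 5 gives two algorithms and proves the main theorem. Section 6 treats a shared bandwidth constraint, worst-case rates at a fixed horizon, and full observations. Section 7 concludes. The lemmas are proved in the appendix.

## 2 Problem Formulation

A page is requested at a known rate $\zeta>0$ and changes according to a Poisson process with unknown rate $\xi\in[a,b]$, where $0<a<b$. The rate is drawn from a known density $g$ that is continuous and positive on $[a,b]$. We write $\mathbb E_\xi$ for expectation given $\xi$, and $\mathbb E$ for the full expectation.

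The cached copy is fresh at time $0$. The page lives until an independent exponential time $H$ with mean $T$, and we put $\beta=1/T$. The utility and bandwidth of a policy, per unit time, are
$$U=\frac{\zeta}{T}\,\mathbb E\int_0^H \mathrm{Fresh}(t)\,dt,\qquad B=\frac1T\,\mathbb E[\text{number of refreshes in }(0,H]].$$

An **$s$-tier rule** starts in tier $1$ and repeats the following step. In tier $j\in\{1,\dots,s\}$ it draws a wait $w\in(0,\infty]$ from a law $\mu_j$. After time $w$ it refreshes the page and learns whether it changed during the wait. It then moves to a random tier whose law depends only on $j$, $w$ and this bit. The rule may be designed using $T$, $g$ and the other known parameters. As is usual in finite-state inference, it may randomize but cannot read the current time, and its description is not counted as memory.

Pages interact only through their shared bandwidth. We decouple them by charging a price $\lambda>0$ per refresh, as in the Lagrangian treatments of Cho and Garcia-Molina (2003) and Busa-Fekete et al. (2025). The objective for one page is then $U-\lambda B$. Section 6 restores the constraint.

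Refreshing periodically at rate $r$ has long-run utility
$$u(r,\xi)=\zeta\,\frac r\xi\left(1-e^{-\xi/r}\right),\qquad u(0,\xi)=0.$$
Let $\rho(\xi)$ maximize $u(r,\xi)-\lambda r$ over $r\ge0$, and let $v(\xi)$ be the maximum. The *loss* of rate $r$ is
$$\ell(\xi,r)=v(\xi)-u(r,\xi)+\lambda r\ \ge 0.$$
We have $\rho(\xi)=0$ exactly when $\xi\ge\xi^\star:=\zeta/\lambda$. We assume $a<\xi^\star$, since otherwise the page should never be refreshed. We allow $b>\xi^\star$.

The two quantities of interest are
$$Q_s=\min_{r_1,\dots,r_s\ge0}\mathbb E\min_j\ell(\xi,r_j),\qquad \mathcal R(s,T)=\inf_{s\text{-tier rules}}\big\{\mathbb E\,v(\xi)-(U-\lambda B)\big\}.$$
The first is the loss of a crawler that knows $\xi$ but has only $s$ refresh rates. The second is the least regret per unit time of a learner with $s$ tiers. Their difference is the cost of learning.

Throughout, $s\ge2$ and $T$ is sufficiently large. Positive constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, depend on the model parameters but not on $s$, $T$ or the rule. We write
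$$\sigma^2=\frac1{s^2}+\frac1{s\log T}.$$

## 3 Learning with Tiers and Partial Observability

We first express the regret through the law of the tier at time $H$. We then bound how quickly this law can vary with $\xi$.

### 3.1 Utility and the Optimal Tiers

Let $W$ be the wait in progress at time $H$, and let $J$ be the tier in which it was drawn. Put $\hat\rho=1/W$ and $\pi_j(\xi)=\mathbf P_\xi(J=j)$. Let $p_\xi(k\mid j,w)$ be the probability of moving from $j$ to $k$ after a wait $w$. Define probability laws $\bar\mu_j$ and transition rates $q_\xi$ by
$$\bar\mu_j(dw)\propto(1-e^{-\beta w})\,\mu_j(dw),\qquad \omega(w)=\frac{\beta}{e^{\beta w}-1},$$
$$q_\xi(j,k)=\int\omega(w)\,p_\xi(k\mid j,w)\,\bar\mu_j(dw).\tag{1}$$

**Lemma 1.** *Every $s$-tier rule satisfies $0\le\mathbb E\hat\rho-B\le1/T$ and*
$$\mathbb E\,\ell(\xi,\hat\rho)-C/T\ \le\ \mathbb E\,v(\xi)-(U-\lambda B)\ \le\ \mathbb E\,\ell(\xi,\hat\rho).\tag{2}$$
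*Given $J=j$ and $\xi$, the wait $W$ has law $\bar\mu_j$. Moreover,*
$$\pi_k\Big(\beta+\sum_{l\ne k}q_\xi(k,l)\Big)=\beta\,\mathbf 1\{k=1\}+\sum_{j\ne k}\pi_j\,q_\xi(j,k).\tag{3}$$
*These statements hold whatever a refresh reveals about the changes during its wait.*

The proof of (2) does not use finiteness of memory. Hence $v(\xi)$ is, up to $O(1/T)$, the best that any policy can achieve, even one that knows $\xi$.

For $\xi<\xi^\star$, let $z>0$ solve $1-(1+z)e^{-z}=\lambda\xi/\zeta$, and set
$$h(\xi)=\frac{\zeta\,e^{z}\big(1-(1+z+z^2)e^{-z}\big)^2}{2\xi^2z^3}.$$
Set $h(\xi)=0$ for $\xi\ge\xi^\star$. Our leading constant will be
$$K=\left(\int_a^b\sqrt{\xi\,g(\xi)\,h(\xi)}\,d\xi\right)^2.$$

**Lemma 2.**

1. *The loss is strictly convex in $r$. The derivatives $u_r,u_{rr},u_{r\xi}$ are bounded on $[0,\infty)\times[a,b]$. The function $\rho$ is absolutely continuous on $[a,b]$ and smooth away from $\xi^\star$.*
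2. *We have $\ell(\xi,\rho(y))\le C\int_\xi^y(t-\xi)|\rho'(t)|\,dt$. For $\xi\ne\xi^\star$, we have $h=\frac12|u_{rr}(\rho,\xi)|\rho'^2$ and $\ell(\xi,\rho(y))=(h(\xi)+o(1))(y-\xi)^2$ as $y\to\xi$.*
3. *For $0\le r<r'$, let $d=\ell(\cdot,r)-\ell(\cdot,r')$. Then $\{d\ge0\}$ is an interval, possibly empty, and $d'\ne0$ wherever $d$ changes sign. Also $|d|,|d'|\le C(r'-r)$.*
4. *There is a closed interval $D\subset(a,b)$ of positive length such that $c\le|\rho'|\le C$ on $D$, $|u_{r\xi}|\ge c$ on $\rho(D)\times D$, and $\ell(\xi,r)\ge c\min\{1,(r-\rho(\xi))^2\}$ for all $\xi\in D$ and $r\ge0$.*
5. *We have $0<K<\infty$ and $Q_s\asymp s^{-2}$.*

Suppose that tier $j$ uses the refresh rate, or *level*, $r_j$, where $r_1\le\dots\le r_s$. For each *edge* $l<s$, put $d_l(\xi)=\ell(\xi,r_l)-\ell(\xi,r_{l+1})$. The probability of being on the wrong side of this edge is
$$\mathrm{err}_l(\xi)=\begin{cases}\mathbf P_\xi(J\le l)&\text{if }d_l(\xi)\ge0,\\ \mathbf P_\xi(J>l)&\text{if }d_l(\xi)<0.\end{cases}$$
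By convexity, $\ell(\xi,r_j)$ first decreases and then increases in $j$. Telescoping gives
$$\mathbb E_\xi\,\ell(\xi,r_J)=\min_j\ell(\xi,r_j)+\sum_{l<s}|d_l(\xi)|\,\mathrm{err}_l(\xi).\tag{4}$$

### 3.2 Learnability with Finite Memory

The Fisher information of the tier is $I(\xi)=\sum_k\pi_k'(\xi)^2/\pi_k(\xi)$, where tiers that are never reached are omitted. A single bit can have an arbitrarily large likelihood ratio, because $e^{-\xi w}/e^{-\xi'w}$ is unbounded in $w$. However, the informative outcome is then too rare to occur within the page's lifetime. The next lemma quantifies this.

**Lemma 3.** *For every $s$-tier rule and every $0<a'<a$,*
$$\int_a^b(\xi-a')\,I(\xi)\,d\xi\le s\log\frac{b(1+bT)}{a'}.$$
*If the rule ignores the outcomes of all waits longer than $\bar w$, then also $\int_a^bI\le s(\bar w+1/a)$. Both bounds remain true if a refresh reveals the time of the latest change within its wait.*

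Taking $a'=a/\log T$ gives, uniformly over $s$ and over rules,
$$\int_a^b\xi\,I(\xi)\,d\xi\le(1+o(1))\,s\log T\qquad(T\to\infty).\tag{5}$$

## 4 Estimation Limits and Sensitivity Analysis

The information bound produces regret in two ways. With few tiers, the learner cannot make the boundaries between them sharp. Pages within about $1/\log T$ of a boundary are often misplaced, and their loss is proportional to their distance from it.

**Lemma 4.** *If an $s$-tier rule satisfies $\int_a^bI\le sM$, then*
$$\mathbb E\,\ell(\xi,\hat\rho)\ge Q_s+\frac{c}{(s+M)^2}.$$

With many tiers, the uncertainty spans several of them and the loss is locally quadratic. The argument behind the van Trees inequality (Gill and Levit 1995) then gives the constant.

**Lemma 5.** *As $T\to\infty$, uniformly over $s$ and over $s$-tier rules,*
$$\mathbb E\,\ell(\xi,\hat\rho)\ge(1-o(1))\,\frac{K}{s\log T}.$$

## 5 Ladder Algorithms

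A *ladder* moves only between adjacent tiers. Tier $j$ normally waits $1/r_j$ and ignores the outcome. It spends a small share $\varepsilon$ of its time on *probes*, and only probes can move the page.

**Implementing prescribed transition rates.** Give tier $j$ three probes with lengths $w_1,w_2,w_3\in[1,w_{\max}]$, where $w_{\max}=O(\log T)$. Set
$$\bar\mu_j=(1-\varepsilon)\,\delta_{1/r_j}+\frac\varepsilon3\sum_{i=1}^3\delta_{w_i},\qquad \gamma=\frac\varepsilon3\,\omega(w_{\max})\ge\frac{c\,\varepsilon}{\log T}.$$
The law $\mu_j$ is obtained by dividing by $1-e^{-\beta w}$ and normalizing.

Each probe has a target tier and a weight $\alpha\in[0,1]$. After probe $i$, the rule attempts the move with probability $\alpha\,\omega(w_{\max})/\omega(w_i)$. An *unconditional* attempt always succeeds. A *conditional* attempt succeeds only if the page was unchanged. By (1), they contribute $\gamma\alpha$ and $\gamma\alpha e^{-\xi w_i}$, respectively, to the transition rate. Unconditional and unused probes have length $1$. If two waits coincide, their transition laws are averaged in proportion to their masses.

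The transition rates do not depend on the levels $r_j$. Since $\hat\rho\le1$ during a probe,
$$\mathbb E_\xi\,\ell(\xi,\hat\rho)\le\mathbb E_\xi\,\ell(\xi,r_J)+C\varepsilon.\tag{6}$$
Summing (3) over $k>j$ gives
$$0\le\pi_j\,q_\xi(j,j+1)-\pi_{j+1}\,q_\xi(j+1,j)\le\beta.\tag{7}$$

**The folded ladder.** This rule is for few tiers. Take distinct levels $r_1<r_2<\cdots$ in $[0,\max\rho]$ that attain $Q_s$. By Lemma 2, the sets $A_l=\{\xi\in[a,b]:d_l(\xi)\ge0\}$ are closed intervals, and convexity gives $A_1\supseteq A_2\supseteq\cdots$. If some $A_l$ is empty, discard the levels above $l$.

Extend $A_l$ down to $a-1$ if it contains $a$, and up to $b+1$ if it contains $b$. The intervals remain nested. Write $A_l=[x_l-\delta_l,x_l+\delta_l]$. With $L=\log T/(4b+2)$ and $\varepsilon=1/\log^2T$, use
$$q_\xi(l,l+1)=\gamma e^{-L(b+1)}e^{-L\xi},\qquad q_\xi(l+1,l)=\gamma e^{-L(b+1)}\,\frac{e^{-Lx_l}+e^{Lx_l}e^{-2L\xi}}{2\cosh(L\delta_l)}.$$
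These rates need conditional probes of lengths $L$ and $2L$ and one unconditional probe. All weights are at most $1$, because $|x_l|\le b+1$. The rates are chosen so that
$$\frac{q_\xi(l,l+1)}{q_\xi(l+1,l)}=\frac{\cosh(L\delta_l)}{\cosh(L(\xi-x_l))}.\tag{8}$$
A page is pushed upwards when $\xi\in A_l$, and downwards when $\xi$ lies on either side of $A_l$.

**Lemma 6.** *For $s\le T^{1/8}$, the folded ladder satisfies $\mathbb E\,\ell(\xi,\hat\rho)\le Q_s+C/\log^2T$.*

**The straight ladder.** This rule is for many tiers. Fix a probability density $f$ on $[a,b]$ that is continuous away from $\xi^\star$ and satisfies $f\ge c_f(1+|\rho'|)$ for some $c_f>0$. Let $a=y_0<\dots<y_s=b$ divide $f$ into equal masses. Tier $j$ represents the estimate $y_j$ and uses the level $r_j=\rho(y_j)$. Set
$$\varepsilon=\frac1{(s\log T)^2},\qquad L=\log\frac{T}{s^6\log^5T},$$
$$q_\xi(j,j+1)=\gamma e^{-L},\qquad q_\xi(j+1,j)=\gamma e^{-L\xi/y_j}.$$
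The estimate creeps upwards spontaneously. It can fall only when the page stays unchanged through a probe of length $L/y_j$.

For $s=T^{o(1)}$ and $y_j\approx\xi$, this length is about $(\log T)/\xi$. This is the scale beyond which, by Lemma 2 of Upadhyay et al. (2020), the bits cease to identify $\xi$.

Call the limit $T\to\infty$, $s/\log T\to\infty$, $\log s/\log T\to0$ the *many-tier regime*.

**Lemma 7.** *Let $Y=y_J$. For $s\le T^{1/8}$ and every $\xi\in[a,b]$, the straight ladder satisfies*
$$\mathbb E_\xi\big[\ell(\xi,\rho(Y))+(Y-\xi)^2\big]\le C_f\,\sigma^2.$$
*In the many-tier regime, for every $\xi\in(a,b)\setminus\{\xi^\star\}$,*
$$\frac{\mathbb E_\xi\,\ell(\xi,\rho(Y))}{\sigma^2}\to\frac{\xi h(\xi)}{f(\xi)},\qquad \frac{\mathbb E_\xi[Y-\xi]}{\sigma}\to0.$$

We can now prove the main result.

**Theorem 1.** *Uniformly for $2\le s\le T^{1/8}$,*
$$Q_s\asymp\frac1{s^2},\qquad \mathcal R(s,T)-Q_s\asymp\frac1{(s+\log T)\log T}.$$
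*In particular, $\mathcal R(s,T)\asymp\sigma^2$, and $\mathcal R(s,T)/Q_s\to1$ if and only if $s=o(\log T)$. In the many-tier regime,*
$$\mathcal R(s,T)=(1+o(1))\,\frac K{s\log T}.$$
*The same statements hold if each refresh reveals the time of the latest change within its wait.*

*Proof.* The estimate for $Q_s$ is in Lemma 2. By (2), we may replace regret by $\mathbb E\,\ell(\xi,\hat\rho)$. The error $O(1/T)$ is negligible throughout the stated range.

Choose $C_0\ge1$ so that $Q_s\le K/(4s\log T)$ whenever $s\ge C_0\log T$.

If $s\le C_0\log T$, apply Lemma 4 with $M=C\log T$, which (5) permits. Together with Lemma 6, this gives $\mathcal R-Q_s\asymp1/\log^2T$.

If $s\ge C_0\log T$, Lemma 5 gives $\mathcal R-Q_s\ge c/(s\log T)$. For the upper bound, use the straight ladder with the density $f_0\propto1+|\rho'|$. Lemma 7 and (6) give $\mathcal R\le C\sigma^2=O(1/(s\log T))$.

For the leading constant, Lemma 5 is the lower bound. Let $f^\star=\sqrt{\xi gh/K}$, and use the straight ladder with $f=(1-\delta)f^\star+\delta f_0$. In the many-tier regime, $\sigma^2\sim1/(s\log T)$ and $\varepsilon=o(\sigma^2)$. Lemma 7 and dominated convergence give
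$$\limsup\ s\log T\cdot\mathcal R(s,T)\le\int_a^b\frac{\xi gh}{f}\,d\xi\le\frac K{1-\delta}.$$
Let $\delta\to0$.

Finally, the lower bounds use the feedback only through Lemmas 1 and 3, both of which allow the time of the latest change. ∎

## 6 Bandwidth Constraints, Fixed Horizons and Full Observations

### 6.1 A Shared Bandwidth Constraint

Consider $m$ pages with parameters $\zeta_i,g_i$. Each runs its own $s$-tier rule, subject to the constraint $\sum_iB_i\le R$ on expected bandwidth.

Choose $\lambda$ so that $\sum_i\mathbb E\rho_i(\xi_i)=R$. This is possible because the sum is continuous in $\lambda$, is unbounded as $\lambda\to0$, and vanishes for large $\lambda$. Put $\mathrm{OPT}=\sum_i\mathbb E\,u_i(\rho_i(\xi_i),\xi_i)$. Then
$$\mathrm{OPT}-\sum_iU_i=\sum_i\big[\mathbb E\,v_i-(U_i-\lambda B_i)\big]+\lambda\Big(R-\sum_iB_i\Big).\tag{9}$$
Thus $\mathrm{OPT}$ is the optimal utility with known rates, up to $O(1/T)$.

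**Theorem 2.** *For $2\le s\le T^{1/8}$, the infimum of $\mathrm{OPT}-\sum_iU_i$ over feasible collections of $s$-tier rules is of order $\sigma^2$. In the many-tier regime it equals $(1+o(1))\sum_iK_i/(s\log T)$.*

*Proof.* Pages with $\zeta_i/\lambda\le a$ have $K_i=0$. By (2), their terms in (9) are at least $-C/T$, and are at most $0$ if they are never refreshed. We discard them. At least one page remains, and the lower bounds follow from (9) and Theorem 1.

For the upper bounds we may assume that $\sigma$ is small, since otherwise never refreshing suffices. Use the straight ladders from Theorem 1, with all levels multiplied by a common factor $1+\theta$. The laws of the tiers do not depend on $\theta$. Choose $\theta$ so that $\sum_i\mathbb E\hat\rho_i=R$. By Lemma 1, $R-m/T\le\sum_iB_i\le R$.

To bound $\theta$, fix a page. Lemma 7 and Chebyshev's inequality give
$$|\mathbf P(Y>t)-\mathbf P(\xi>t)|\le\int g(\xi)\min\Big\{1,\frac{C\sigma^2}{(t-\xi)^2}\Big\}\,d\xi\le C\sigma.$$
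Hence, for every absolutely continuous $\varphi$,
$$|\mathbb E[\varphi(Y)-\varphi(\xi)]|\le C\sigma\,\|\varphi'\|_{L^1}.$$
In the many-tier regime, the left side is $o(\sigma)$ for $\varphi\in C^2$, by Taylor's formula, Lemma 7 and dominated convergence. Approximating $\rho'$ in $L^1$ extends this to $\varphi=\rho$. Since
$$R=(1-\varepsilon)(1+\theta)\sum_i\mathbb E\rho_i(Y_i)+O(\varepsilon),$$
we get $\theta=O(\sigma)$ in general and $\theta=o(\sigma)$ in the many-tier regime.

When $\rho(y)>0$ we have $u_r(\rho(y),y)=\lambda$. The derivative bounds of Lemma 2 therefore give
$$\ell(\xi,(1+\theta)\rho(y))\le\ell(\xi,\rho(y))+C|\theta|\,|y-\xi|+C\theta^2.$$
This is trivial when $\rho(y)=0$. The adjustment thus costs $O(\sigma^2)$ in general and $o(\sigma^2)$ in the many-tier regime. Now apply (9). ∎

### 6.2 Worst-Case Rates at a Fixed Horizon

The order $\sigma^2$ does not depend on having a prior or a random lifetime. Let $N(T)$ count the refreshes up to time $T$, and define
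$$\mathrm{Reg}_T(\xi)=T\,v(\xi)-\mathbb E_\xi\Big[\zeta\int_0^T\mathrm{Fresh}(t)\,dt-\lambda N(T)\Big].$$

**Theorem 3.** *For $2\le s\le T^{1/8}$,*
$$\inf_{s\text{-tier rules}}\ \sup_{\xi\in[a,b]}\mathrm{Reg}_T(\xi)\asymp\frac T{s^2}+\frac T{s\log T}.$$

*Proof.* Let $W_t$ be the wait in progress at time $t$. A completed wait $w$ contributes $w\,\ell(\xi,1/w)$ to the expected regret. The last wait contributes its elapsed length times $\ell(\xi,1/w)$, up to an error of $\zeta/a+\lambda$. So
$$\mathrm{Reg}_T(\xi)=\int_0^T\mathbb E_\xi\,\ell(\xi,1/W_t)\,dt+O(1).$$
The density of $H$ is at least $1/(eT)$ on $[0,T]$. Therefore, for every $\varphi\ge0$,
$$\frac1T\int_0^T\mathbb E_\xi\,\varphi(1/W_t)\,dt\le e\,\mathbb E_\xi\,\varphi(\hat\rho).\tag{10}$$
The upper bound follows from (10), (6) and the uniform bound in Lemma 7.

For the lower bound, take $D$ from Lemma 2. For fixed $r$, the set $\{\xi\in D:|r-\rho(\xi)|\le\delta\}$ has length at most $C\delta$. Given $J$, the law of $\hat\rho$ does not depend on $\xi$. Also $\sum_k|\pi_k'|\le\sqrt I$. Using (5), we obtain
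$$\int_D\mathbf P_\xi(|\hat\rho-\rho(\xi)|\le\delta)\,d\xi\le C\delta\sum_k\max_D\pi_k\le C\delta\min\Big\{s,\,1+\int_D\sqrt I\Big\}\le\frac{C'\delta}\sigma.$$
Take $\delta$ to be a small multiple of $\sigma$. Then, for some $\xi\in D$, the probability is at most $1/(2e)$. By (10), we have $|1/W_t-\rho(\xi)|>\delta$ for an expected time of at least $T/2$. At these times the loss is at least $c\sigma^2$. ∎

### 6.3 Bounded Waits and Full Observations

Long probes are necessary for learning the tiers. Counts make them far more useful.

**Theorem 4.**

1. *An $s$-tier rule that ignores the outcomes of all waits longer than $\bar w$ has regret at least $Q_s+c/(s+\bar w)^2-C/T$.*
2. *If each refresh reveals the number of changes during its wait, then for every $s$ there is an $s$-tier rule with regret at most $Q_s+CT^{-1/3}$.*

*Proof.* Part 1 follows from (2), Lemma 3, and Lemma 4 with $M=\bar w+1/a$.

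For part 2, use the levels and the intervals $A_l$ of the folded ladder. Let $t_l(\xi)$ be the distance from $\xi$ to the nearer endpoint of $A_l$. Each endpoint is either a zero of $d_l$ or lies at distance $1$ from $[a,b]$. Lemma 2 therefore gives
$$|d_l(\xi)|\le C(r_{l+1}-r_l)\,t_l(\xi).\tag{11}$$

Set $\bar\mu_j=(1-\varepsilon)\delta_{1/r_j}+\varepsilon\delta_w$, with $w=T^{1/3}$ and $\varepsilon=T^{-1/3}$. If a probe finds $n$ changes, move to tier $1+\#\{l:n/w\in A_l\}$. By (3), $\pi$ is a mixture of the law of this tier and a point mass at tier $1$. The point mass has weight $\beta/(\beta+\varepsilon\omega(w))=O(T^{-1/3})$.

The fourth central moment of $n/w$ is $O(w^{-2})$, so
$$\mathrm{err}_l\le\min\Big\{1,\frac C{w^2t_l^4}\Big\}+CT^{-1/3}.$$
Insert this and (11) into (4), and integrate. We have $\int_0^\infty t\min\{1,C/(w^2t^4)\}\,dt=O(1/w)$ and $\sum_l(r_{l+1}-r_l)\le\max\rho$. The excess over $Q_s$ is therefore $O(T^{-1/3})$. The probes add $O(\varepsilon)$. ∎

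## 7 Conclusion

A crawler that remembers only a tier for each page can learn the best tier assignment from single bits. Each tier supplies about $\log T$ units of integrated Fisher information, and probes of length about $(\log T)/\xi$ attain this limit. Below $\log T$ tiers, the regret comes mainly from rounding the refresh rates. Above $\log T$ tiers, it comes mainly from the limited information that a tier can hold.

The results are asymptotic, and the ladders use very small transition probabilities. We have not determined the leading constant of the learning cost for $s=O(\log T)$, or its order for $s>T^{1/8}$. It would also be interesting to know whether deterministic rules achieve the same trade-off, as they do for estimating the bias of a coin (Berg, Ordentlich, and Shayevitz 2021).

## Appendix

### A Proof of Lemma 1

Fix $\xi$. Let $\nu(dw)$ be the expected number of waits with length in $dw$ that begin before $H$. By memorylessness, such a wait contains $H$ with probability $1-e^{-\beta w}$, and otherwise ends in a refresh. Its expected fresh time before $H$ is $\int_0^we^{-(\beta+\xi)x}dx$.

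Thus $W$ has law $(1-e^{-\beta w})\nu(dw)$. Averaging over $\xi$,
$$B=\mathbb E\,\omega(W),\qquad U=\zeta\,\mathbb E\int_0^W(\omega(W)+\beta)e^{-\beta x}\,e^{-\xi x}\,dx.$$
The inequalities $\omega(w)\le1/w\le\omega(w)+\beta$ give the claim about $B$. They also give $U\le\mathbb E\,u(\hat\rho,\xi)+\zeta\beta/a$.

The function $(\omega(w)+\beta)e^{-\beta x}$ is a decreasing probability density on $[0,w]$. It therefore gives $e^{-\xi x}$ at least as large a mean as the uniform density does. Hence $U\ge\mathbb E\,u(\hat\rho,\xi)$, the case $w=\infty$ being trivial. This proves (2).

Let $\kappa_j=\int(1-e^{-\beta w})\mu_j(dw)>0$. Let $n_j$ be the expected number of waits begun in tier $j$ before $H$. Then
$$\mathbf P_\xi(J=j,\,W\in dw)=n_j(1-e^{-\beta w})\mu_j(dw).$$
This gives the conditional law of $W$, and $\pi_j=n_j\kappa_j$.

A wait begun in $j$ ends before $H$ and leads to $k$ with probability $\kappa_jq_\xi(j,k)/\beta$. So the expected number of moves from $j$ to $k$ is $\pi_jq_\xi(j,k)/\beta$. Equating entries into tier $k$, including the start, with exits from it, including death, gives (3). ∎

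### B Proof of Lemma 2

*Part 1.* With $z=\xi/r$, differentiation gives
$$u_r=\frac\zeta\xi\big(1-(1+z)e^{-z}\big),\quad u_{rr}=-\frac{\zeta z^3e^{-z}}{\xi^2},\quad u_{r\xi}=-\frac\zeta{\xi^2}\big(1-(1+z+z^2)e^{-z}\big).$$
These are bounded and extend continuously to $r=0$. As $r$ grows, $u_r$ decreases strictly from $\zeta/\xi$ to $0$.

So $\rho=0$ for $\xi\ge\xi^\star$. For $\xi<\xi^\star$, the rate $\rho$ solves $u_r=\lambda$, and $\rho'=u_{r\xi}/|u_{rr}|$. As $\xi\uparrow\xi^\star$ we have $z\to\infty$, so $\rho\to0$ and eventually $\rho'<0$. Hence $\rho'$ is integrable and $\rho$ is absolutely continuous.

*Part 2.* For $y<\xi^\star$,
$$\frac d{dy}\ell(\xi,\rho(y))=\big(u_r(\rho(y),y)-u_r(\rho(y),\xi)\big)\rho'(y).$$
This is at most $C|y-\xi||\rho'(y)|$ in absolute value. The derivative is zero for $y>\xi^\star$. Integrating gives the first claim.

The identity for $h$ follows from the formulas in part 1. The expansion is Taylor's formula when $\xi<\xi^\star$. When $\xi>\xi^\star$, the loss vanishes for $y$ near $\xi$.

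*Part 3.* We have $d=\int_r^{r'}(u_r-\lambda)$, which gives the two bounds. Up to an additive constant,
$$d(\xi)=\zeta\int_0^\infty e^{-\xi x}k(x)\,dx,\qquad k(x)=r'\mathbf 1\{x<1/r'\}-r\mathbf 1\{x<1/r\}.$$
Put $x_0=1/r'$. Then $(x_0-x)k(x)\ge0$, with strict inequality on $(0,x_0)$. Hence
$$e^{\xi x_0}d'(\xi)=-\zeta\int_0^\infty x\,e^{\xi(x_0-x)}k(x)\,dx$$
is strictly decreasing in $\xi$. So $d'$ has at most one zero, and such a zero is a strict maximum of $d$. The remaining claims follow.

*Part 4.* The analytic function $1-(1+z+z^2)e^{-z}$ has isolated zeros, and $z=\xi/\rho(\xi)$ increases strictly with $\xi$. So $u_{r\xi}(\rho(\xi),\xi)\neq0$ at some point of $(a,\min\{b,\xi^\star\})$. Take $D$ to be a small interval around it, with $|\rho(D)|\le1$. The bound on $\ell$ holds near $\rho(\xi)$ because $|u_{rr}|\ge c$ there, and elsewhere by convexity.

*Part 5.* We have $K<\infty$ because $\sqrt h\le C|\rho'|$, and $K>0$ by part 4.

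Equally spaced levels in $[0,\max\rho]$, including $0$, give $Q_s\le C/s^2$. Indeed, $\ell(\xi,r)\le C(r-\rho(\xi))^2$ when $\rho(\xi)>0$, and the level $0$ has no loss otherwise.

For the converse, let $D'$ be the middle third of $D$. Any $s$ levels cut $\rho(D')$ into at most $s+1$ pieces, with lengths $\Delta_i$. By part 4 and the substitution $r=\rho(\xi)$,
$$\mathbb E\min_j\ell(\xi,r_j)\ge c\sum_i\Delta_i^3.\tag{12}$$
By Hölder's inequality, the sum is at least $|\rho(D')|^3/(s+1)^2$. ∎

### C Proof of Lemma 3

We regard the rule as defined for all $\xi>0$.

**Forest expansion.** A *forest* on the tiers declares each tier $j$ either to be a root or to point to some $k\ne j$, without creating cycles. Its weight is a product of $s$ factors: $\beta$ for each root and $q_\xi(j,k)$ for each arc. Let $Z_k(\xi)$ be the total weight of the forests in which the path from tier $1$ ends at the root $k$, and let $Z=\sum_kZ_k$. The matrix-forest theorem (Chebotarev and Agaev 2002) states that the unique solution of (3) is $\pi_k=Z_k/Z$.

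**Convexity.** Looking backwards from a refresh, the feedback is a function of $\min\{X,w\}$, where $X$ has density $\xi e^{-\xi x}$. This is true both for the bit and for the time of the latest change. By (1), $q_\xi(j,k)/\xi$ is therefore the Laplace transform of a nonnegative function, bounded by $\int\omega\,d\bar\mu_j<\infty$. The function $\beta/\xi$ is the Laplace transform of a constant.

Sums and products of Laplace transforms of nonnegative functions are again such transforms. Hence each $\Lambda_k=\xi^{-s}Z_k$ is either identically zero, or positive, smooth, nonincreasing and log-convex on $(0,\infty)$.

Put $\phi=\log\sum_k\Lambda_k=\log Z-s\log\xi$. Then $\phi'\le0$. Since $(\log\pi_k)'=(\log\Lambda_k)'-\phi'$,
$$\phi''=\sum_k\pi_k(\log\Lambda_k)''+I\ \ge\ I.$$
Integration by parts gives
$$\int_{a'}^b(\xi-a')I\,d\xi\le(b-a')\phi'(b)+\phi(a')-\phi(b)\le\log\frac{Z(a')}{Z(b)}+s\log\frac b{a'}.\tag{13}$$

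**Comparing the two ends.** Poisson processes with rates $a'$ and $b$ can be coupled to agree on a wait of length $w$ with probability at least $1-bw$. Since $w\,\omega(w)\le1$,
$$\sum_{k\ne j}\big(q_{a'}(j,k)-q_b(j,k)\big)_+\le b.$$

As a function of the rates out of a single tier $j$, the total weight has the form
$$Z=\beta S_0+\sum_{k\ne j}q(j,k)S_k.$$
Here $0\le S_k\le S_0$, because deleting the arc out of $j$ leaves a forest in which $j$ is a root. Replacing these rates by their values at $a'$ in place of $b$ therefore increases $Z$ by at most $bS_0\le bTZ$.

Making this replacement for each tier in turn gives $Z(a')\le(1+bT)^sZ(b)$. With (13), this proves the first bound.

**Bounded waits.** If the outcomes of waits longer than $\bar w$ are ignored, then $q_\xi(j,k)$ is a nonnegative mixture of functions $e^{-\xi x}$ and $\xi e^{-\xi x}$ with $0\le x\le\bar w$. So $e^{s\bar w\xi}Z(\xi)$ is nondecreasing, and $\phi'(a)\ge-s(\bar w+1/a)$. Therefore $\int_a^bI\le\phi'(b)-\phi'(a)\le s(\bar w+1/a)$. ∎

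### D Proof of Lemma 4

Let $r_j=\min\{\max\rho,\ \int w^{-1}\bar\mu_j(dw)\}$. By Lemma 1 and convexity, $\mathbb E\,\ell(\xi,\hat\rho)\ge\mathbb E\,\ell(\xi,r_J)$. Relabel the tiers so that the levels are sorted.

**Claim.** There are constants $c_1,c_2>0$ with the following property. If $\mathbb E\min_j\ell(\xi,r_j)\le Q_s+c_1/s^2$, then at least $c_2s$ edges $l$ have disjoint windows $[x_l-c_2/s,\,x_l+c_2/s]\subset[a,b]$ such that $d_l(x_l)=0$ and $|d_l'|\ge c_2/s$ on the window.

*Proof for large $s$.* Take $c_1\le1$. By (12), the pieces of $\rho(D')$ satisfy $\sum_i\Delta_i^3\le C/s^2$. Call a piece *long* if its length is at least $|\rho(D')|/(2s+2)$. The long pieces cover at least half of $\rho(D')$. By Hölder's inequality, there are at least $cs$ of them.

Discard the two end pieces, and keep every second remaining long piece. If $s$ exceeds a constant $s_0$, at least $c's$ pieces are kept. Each has the form $[r_l,r_{l+1}]$.

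By Lemma 2(4), $|d_l'|\ge c/s$ on $D$. The function $d_l$ is negative where $\rho(\xi)=r_l$ and positive where $\rho(\xi)=r_{l+1}$. So it has a zero $x_l\in D'$ with $\rho(x_l)$ in the piece. Any two kept pieces are separated by a long piece, and $\rho$ is Lipschitz on $D$. Hence the zeros are at least $c/s$ apart, which proves the claim for $s>s_0$.

*Proof for $2\le s\le s_0$.* Since $\rho$ is not constant, adding a suitable second level improves on any single level. Thus, for an optimal vector of $s$ levels, no single level is best for every $\xi$. By convexity of the loss, some $d_l$ then takes both signs on $[a,b]$. By Lemma 2(3), it has a simple zero in $(a,b)$.

The function $d_l$ depends continuously on the levels in the $C^1$ norm. So this zero persists for nearby vectors, with a uniform window and slope. The set of optimal vectors is compact, and outside a neighbourhood of it the loss exceeds $Q_s$ by a positive constant. Decreasing $c_1$ and $c_2$ handles these finitely many values of $s$.

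**Conclusion.** If the hypothesis of the claim fails, the lemma is immediate. Otherwise, at least half of the windows satisfy $\int I\le2M/c_2$.

Consider such a window. Put $F(\xi)=\mathbf P_\xi(J>l)$ and $\tau=c_2/(16(s+M))$. Since $|F'|\le\sqrt I$, for $0<t\le\tau$ we have
$$|F(x_l+t)-F(x_l-t)|\le\sqrt{2\tau\cdot2M/c_2}\le\tfrac12.$$
The error $\mathrm{err}_l$ equals $F$ on one side of $x_l$ and $1-F$ on the other. Hence $\mathrm{err}_l(x_l+t)+\mathrm{err}_l(x_l-t)\ge1/2$.

After integration against $g$, this edge contributes to (4) at least
$$(\min g)\int_0^\tau\frac{c_2t}{2s}\,dt=\frac{c\,\tau^2}{s}.$$
Summing over at least $c_2s/2$ edges proves the lemma. ∎

### E Proof of Lemma 5

Fix $\delta\in(0,1)$ and a compact interval $S\subset[a,b]\cap(0,\xi^\star)$. Put $\chi(\xi)=\frac12|u_{rr}(\rho(\xi),\xi)|$. This function is continuous and positive on $S$, and $h=\chi\rho'^2$.

Divide $S$ into finitely many intervals $S_n$, and let $\Pi_n$ denote clipping to $\rho(S_n)$. If the intervals are short enough, convexity and Taylor's formula give
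$$\ell(\xi,r)\ge\ell(\xi,\Pi_nr)\ge(1-\delta)\chi(\xi)(\Pi_nr-\rho(\xi))^2\qquad(\xi\in S_n,\ r\ge0).$$
Put $r_{n,k}=\int\Pi_n(1/w)\,\bar\mu_k(dw)$. By Lemma 1 and Jensen's inequality,
$$\mathbb E\,\ell(\xi,\hat\rho)\ge(1-\delta)\sum_{n,k}\int_{S_n}g\chi\,\pi_k\,(r_{n,k}-\rho)^2.$$

Let $\psi$ be a $C^1$ function on $S$ that vanishes at the endpoints of every $S_n$ and satisfies $\psi^2\le\xi g\chi$. Integration by parts gives
$$\int_S\psi\rho'=\sum_{n,k}\int_{S_n}(r_{n,k}-\rho)(\psi\pi_k)'.$$
Since $\sum_k\pi_k'=0$, we have $\sum_k((\psi\pi_k)')^2/\pi_k=\psi'^2+\psi^2I$. The Cauchy–Schwarz inequality yields
$$\Big(\int_S\psi\rho'\Big)^2\le\frac{\mathbb E\,\ell(\xi,\hat\rho)}{1-\delta}\left(\int_S\frac{\psi'^2}{g\chi}+\int_S\xi I\right).$$

The first integral in the bracket does not depend on $s$, $T$ or the rule. By (5), the bracket is at most $(1+o(1))s\log T$. By approximation, the supremum of $\int_S\psi\rho'$ over admissible $\psi$ is
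$$\int_S|\rho'|\sqrt{\xi g\chi}=\int_S\sqrt{\xi gh}.$$
Let $T\to\infty$, then optimize over $\psi$, let $\delta\to0$, and let $S$ exhaust $[a,b]\cap(0,\xi^\star)$. ∎

### F Proof of Lemma 6

Let $t_l=t_l(\xi)$ be the distance from $\xi$ to the nearer endpoint of $A_l$. For $x,y\ge0$ we have $\cosh(x+y)\ge\cosh x\cosh y$. So the ratio (8) is at least $\cosh(Lt_l)$ when $\xi\in A_l$, and at most $1/\cosh(Lt_l)$ otherwise.

Every upward rate is at least $\gamma e^{-L(2b+1)}=\gamma T^{-1/2}$. Put $\eta=\beta T^{1/2}/\gamma=O(T^{-1/2}\log^3T)$.

If $\xi\notin A_l$, nesting gives $\xi\notin A_j$ and $t_j\ge t_l$ for all $j\ge l$. For these $j$, (7) gives $\pi_{j+1}\le\pi_j/\cosh(Lt_l)$.

If $\xi\in A_l$, nesting gives $\xi\in A_j$ and $t_j\ge t_l$ for all $j\le l$. For these $j$, (7) gives $\pi_j\le\pi_{j+1}/\cosh(Lt_l)+\eta$.

Summing over $j$, in either case
$$\mathrm{err}_l(\xi)\le\frac1{\cosh(Lt_l)}+s\eta.$$
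By (4) and the elementary bound (11),
$$\mathbb E\,\ell(\xi,r_J)-Q_s\le C\sum_l(r_{l+1}-r_l)\left(\int_0^\infty\frac{t\,dt}{\cosh(Lt)}+s\eta\right)\le C'\big(L^{-2}+s\eta\big).$$
For $s\le T^{1/8}$ this is $O(1/\log^2T)$. Now apply (6). ∎

### G Proof of Lemma 7

Constants in this proof may depend on $f$. For $s\le T^{1/8}$ we have $L\asymp\log T$. In the many-tier regime, $L\sim\log T$.

Fix $\xi$, and choose $k$ with $y_{k-1}\le\xi\le y_k$. Define
$$G_k=0,\qquad G_{j+1}-G_j=L(1-\xi/y_j).$$
The increments increase with $j$. They are nonpositive for $j<k$ and nonnegative for $j\ge k$. So $G$ is a nonnegative convex sequence.

**Step 1: the law of the tier.** Dividing (7) by $\gamma e^{-L}$ gives
$$0\le\pi_j-e^{G_{j+1}-G_j}\pi_{j+1}\le\eta,\qquad \eta:=\frac{\beta e^L}{\gamma}\le\frac{C\varepsilon}{s^2}.$$
Solve these relations outwards from $k$. Each step multiplies the previous error by at most $1$ and adds at most $\eta$. Hence $|\pi_j-\pi_ke^{-G_j}|\le s\eta$.

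It follows that $\pi$ is within $2s^2\eta=O(\varepsilon)$, in $\ell^1$, of the law proportional to $e^{-G_j}$. The functions in the lemma are bounded and $\varepsilon\le\sigma^4$. We may therefore assume that $J$ has exactly this law.

**Step 2: an exponential tail.** Let $n(t)=\#\{j:G_j\le t\}$. Suppose that exactly $n_+$ indices $j\ge k$ have $G_j\le1$. By convexity, $G_{k+i}>i/n_+$ whenever $i\ge n_+$. The same argument applies to the left of $k$. Hence $n(t)\le2t\,n(1)$ for every integer $t\ge1$.

The normalizing sum $\sum_je^{-G_j}$ is at least $n(1)/e$. Therefore
$$\mathbf P_\xi(t-1<G_J\le t)\le2e^2\,t\,e^{-t}.\tag{14}$$

**Step 3: the uniform bound.** Put $\Phi(y)=\int_\xi^y(t-\xi)f(t)\,dt$. By Lemma 2(2) and the lower bound on $f$,
$$\ell(\xi,\rho(y))+(y-\xi)^2\le C\,\Phi(y).$$
Each grid cell has mass $1/s$ and length at most $C/s$. For $j<k$,
$$\Phi(y_j)\le\frac1s\sum_{l=j}^{k-1}(\xi-y_l)\le\frac{bG_j}{sL}.$$
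For $j\ge k$,
$$\Phi(y_j)\le\frac1s\sum_{l=k}^{j}(y_l-\xi)\le\frac2s\sum_{l=k}^{j-1}(y_l-\xi)+\frac C{s^2}\le\frac{2bG_j}{sL}+\frac C{s^2}.$$
Consequently,
$$\ell(\xi,\rho(Y))+(Y-\xi)^2\le C\sigma^2(1+G_J).\tag{15}$$
With (14), this proves the first claim.

**Step 4: the limit.** Fix $\xi\in(a,b)\setminus\{\xi^\star\}$ and $M>0$, and pass to the many-tier regime. On $|y_j-\xi|\le M\sigma$, the grid spacing is $(1+o(1))/(sf(\xi))$, which is $o(\sigma)$. Also $L\sigma\to0$ and $sL\sigma^2\to1$. Summing the increments of $G$ gives, uniformly on this range,
$$G_j=\frac{f(\xi)}{2\xi}\cdot\frac{(y_j-\xi)^2}{\sigma^2}+o(1).$$
The variables $(Y-\xi)/\sigma$ are tight by Step 3. They therefore converge in law to a centred Gaussian with variance $\xi/f(\xi)$.

By (14) and (15), both $\ell(\xi,\rho(Y))/\sigma^2$ and $(Y-\xi)^2/\sigma^2$ are uniformly integrable. The two limits now follow from this convergence and the expansion in Lemma 2(2). ∎
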